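# Hessian Bias Removes the Spurious Stationary Points of Meta-Learned Intrinsic Rewards

Claude

*Autonomous unpublished manuscript*

## Abstract

Gradient-based Meta-RL can learn an intrinsic reward by differentiating through $K$ policy gradient steps. For $K\ge2$, automatic differentiation (AD) gets the inner Hessian wrong, and this bias is normally treated as an error to be corrected. We ask where the biased meta-learner can stop. For tabular softmax policies with a value baseline on finite-horizon MDPs, we prove three results. 1) The norm of the AD meta-gradient is at least a constant times that of the outer policy gradient, uniformly over intrinsic rewards, so it has **no spurious zeros**. 2) The exact meta-gradient does have them, for every $K\ge2$. On bandits AD has logarithmic regret, while exact ascent can have linear regret. On a two-step MDP, exact ascent can be trapped at return $\varepsilon$, while AD reaches $1-\varepsilon$ from every starting point. 3) Every fully supported policy is reached in exactly $K$ steps under some intrinsic reward, but finding such a reward is PPAD-complete, already for $K=2$ and horizon three.

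## 1 Introduction

Gradient-based Meta-RL tunes part of a reinforcement learner by differentiating through its updates. A standard example is LIRPG [22], which adds a learned intrinsic reward $\phi$ to the task reward $r$. With $K$ inner steps, the problem is

$$\max_\phi\ J^K(\phi):=J^{\rm Out}(\theta^K),\qquad \theta^{k+1}=\theta^k+\alpha\nabla_\theta V_{r+\phi}(\theta^k),\quad 0\le k<K,\tag{1}$$

where $V_\psi(\theta)$ is the expected return of the policy $\pi_\theta$ under the reward $\psi$.

Feng et al. [8] identified the *multi-step Hessian bias* in such problems. AD differentiates one inner step correctly, but every further step involves a Hessian that AD misestimates. They bound the resulting error and observe, for tabular LIRPG, that the correlation between AD and the exact meta-gradient is low after five steps. As a remedy they study the low variance curvature (LVC) estimator [16].

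These results compare two vector fields point by point. They leave open what the bias does to the outcome of meta-learning. *Does the Hessian bias create false stopping points?*

We show that in finite-horizon tabular LIRPG it does the opposite. Call a zero of a meta-gradient *spurious* if $\nabla J^{\rm Out}(\theta^K)\neq0$ there, so that the adapted policy could still be improved locally.

**1)** The AD meta-gradient has no spurious zeros, for any $K$, step size, initial policy and outer objective (Theorem 4.4). On discounted MDPs with cycles this remains true for $K=2$. With cycles it can fail for $K=3$.

**2)** Correcting the bias introduces spurious zeros. They stop ascent from $\phi=0$ on a five-armed bandit (Theorem 4.7), and they can be local maxima with almost no return (Theorem 4.8). AD succeeds on the same instances.

**3)** Finding an approximate zero of the AD meta-gradient is PPAD-complete (Theorem 4.9). Thus the first result cannot be extended to a general polynomial-time guarantee unless all of PPAD is tractable.

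## 2 Related Work

**Meta-gradient bias.** DiCE [10] and LVC [16] correct the Hessian estimate, and [8] bounds how Hessian errors propagate through $K$ steps. Vuorio et al. [18] show that such corrections can add bias when the target objective has a *sampled* inner loop. We keep the expected inner loop of [8], for which the correction is right, and show that the correct gradient itself has traps.

**Biased bilevel gradients.** For first-order MAML, dropping the Hessian can prevent convergence to a stationary point [7], and can create fixed points where the exact meta-gradient is nonzero [3]. Positive results for truncated backpropagation [17], Jacobian-free backpropagation [11] and straight-through estimators [20] give conditions under which the biased direction stays aligned with the gradient. Our guarantee needs no alignment, inner concavity or small step size. Optimality gaps for stationary points of one-step MAML are studied in [19].

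**Reward design.** Making a given policy optimal is a linear programming problem [21], although some cost-minimising variants are NP-hard [2]. Ramponi et al. [15] use the linearity of a policy gradient step in the reward to infer rewards from a learner's observed iterates. We use the same linearity, but our intermediate iterates depend on the unknown reward.

## 3 A Framework for Meta-gradients of Intrinsic Rewards

Consider a finite state set $\mathcal S$, $A\ge2$ actions, an initial distribution $\mu$ and a substochastic kernel $P$. Missing mass ends the episode, which includes discounting as a special case. Let $H$ bound the expected episode length from every state under every policy. The MDP is *acyclic of depth $H$* if states have levels $h(s)\in\{1,\dots,H\}$ that increase strictly along transitions. Finite-horizon MDPs with time-indexed states are of this form.

Policies are tabular softmax, $\pi_\theta(a|s)\propto e^{\theta(s,a)}$. Let $d^\pi(s)$ and $d^\pi(s,a)$ be expected visit counts, and put $F(p)=\operatorname{diag}(p)-pp^\top$. The policy gradient is linear in the reward:

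$$\nabla_\theta V_\psi(\theta)=M(\pi_\theta)\psi,\qquad (M(\pi)\psi)(s,a)=d^\pi(s,a)\big(Q^\pi_\psi(s,a)-V^\pi_\psi(s)\big).\tag{2}$$

Its block at $s$ is $d^\pi(s)F(\pi_s)Q^\pi_\psi(s,\cdot)$. It lies in the space $\mathcal Z=\{v:\sum_av(s,a)=0\text{ for all }s\}$.

The intrinsic reward is a free table $\phi\in\mathbb R^{\mathcal S\times A}$. We write $\psi=r+\phi$, $\pi^k=\pi_{\theta^k}$ and $d^k=d^{\pi^k}$. The outer objective is any smooth function of the policy, so $g:=\nabla J^{\rm Out}(\theta^K)$ lies in $\mathcal Z$. Our examples use

$$J^{\rm Out}(\theta)=V_r(\theta)-\lambda\sum_s\mathrm{KL}\big(\nu(\cdot|s)\,\|\,\pi_\theta(\cdot|s)\big),\tag{3}$$

where $\nu$ is a *positive* policy, meaning that all its probabilities are positive. The case $\lambda=0$ is the objective of [8]. Uniform $\nu$ gives the log-barrier objective of [1]. The case $r=0$ matches a target policy, as in [9].

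A method that substitutes $B^k$ for the inner Hessian at step $k$ computes

$$G(\phi)=\alpha\sum_{k=0}^{K-1}M(\pi^k)^\top(I+\alpha B^{k+1})\cdots(I+\alpha B^{K-1})\,g.\tag{4}$$

To isolate the Hessian bias, we replace each sampled factor by its mean.

**DiCE and LVC.** DiCE has $B^k=\nabla^2V_\psi(\theta^k)$, so $G=\nabla J^K$. In a bandit, the mean LVC Hessian is $\sum_a\nabla^2\pi_\theta(a)\psi(a)$, so LVC is also exact there.

**AD.** AD differentiates $\sum_t\nabla\log\pi_\theta(a_t|s_t)(R_t-b(s_t))$ with the trajectory and the baseline $b$ held fixed [8, Appendix C]. Here $R_t$ is the return-to-go under $\psi$. We take $b$ to be the value function $V^{\pi^k}_\psi$, or an independent unbiased estimate of it.

**Proposition 3.1 (AD meta-gradient).** *Let $\bar M=\sum_{k<K}M(\pi^k)$. Then*

$$G_{\rm AD}(\phi)=\alpha\bar M^\top g,\qquad \theta^K=\theta^0+\alpha\bar M\psi.\tag{5}$$

The proof is in Appendix B. The exact meta-gradient uses the derivative of the map $\psi\mapsto\theta^K$. By (5), AD uses a *secant* of that map through $\psi=0$. We will see that the derivative can lose rank while the secant cannot.

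## 4 Theoretical Analysis of Stationary Points

**Assumption 4.1 (Reachability).** $\kappa:=\min_{s,a}d^0(s,a)>0$.

**Assumption 4.2 (Structure).** Either (i) the MDP is acyclic of depth $H$, and $C:=\kappa^{-1}(1+K/\kappa)^{H-1}$; or (ii) the MDP is arbitrary, $K=2$, and $C:=3H/\kappa$.

The first assumption only excludes unreachable states. Appendix A discusses the limits of the setting.

### 4.1 The Zeros of the Biased Meta-gradient

**Lemma 4.3 (Uniform right inverse).** *Under Assumptions 4.1 and 4.2, let $\pi^1,\dots,\pi^{K-1}$ be arbitrary positive policies. There is a linear map $R:\mathcal Z\to\mathbb R^{\mathcal S\times A}$, depending continuously on them, such that $\bar MRv=v$ and $\|Rv\|_\infty\le C\|v\|_2$.*

**Theorem 4.4 (No spurious zeros).** *Under Assumptions 4.1 and 4.2, for every $\alpha>0$:*

*(a) For every outer objective and every $\phi$,*
$$\|G_{\rm AD}(\phi)\|_1\ \ge\ \frac{\alpha}{C}\,\|\nabla J^{\rm Out}(\theta^K)\|_2.$$

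*(b) Every positive policy equals $\pi^K$ for some $\phi$.*

**Corollary 4.5 (Global certificate).** *Under the same assumptions, consider (3) with $\lambda>0$. Then $G_{\rm AD}$ has a zero. If $r=0$, then $\|\pi^K-\nu\|_2\le C\|G_{\rm AD}\|_1/(\alpha\lambda)$. For general $r$, if $\mu_{\min}>0$,*

$$\|G_{\rm AD}(\phi)\|_1\le\frac{\alpha\lambda\nu_{\min}}{C}\quad\Longrightarrow\quad V_r^*-V_r(\theta^K)\le\frac{\lambda H}{\mu_{\min}}.$$

These three statements are proved in Appendix C.1.

By (4) and Theorem 4.4, the zeros of $G_{\rm AD}$ are exactly the non-spurious stationary points of $J^K$. The bias removes all spurious ones and adds no others. Assumption 4.2 cannot simply be dropped.

**Proposition 4.6 (Cycles and three steps).** *There is an MDP with cycles, satisfying Assumption 4.1, on which $G_{\rm AD}$ has a spurious zero for $K=3$ and an objective of the form (3).*

The construction is in Appendix C.2.

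### 4.2 The Traps of the Exact Meta-gradient

We first compare the two meta-learners from the usual initialisation.

**Theorem 4.7 (Logarithmic versus linear regret).** *Consider an $A$-armed bandit with $r\in[0,1]^A$, uniform $\pi^0$ and $J^{\rm Out}=V_r$. Let $\phi_0=0$, $\phi_{t+1}=\phi_t+\beta G(\phi_t)$, and $\Delta_t=V_r^*-J^K(\phi_t)$.*

*(a) If $G=G_{\rm AD}$, then for all $r$, $K\ge1$ and $\alpha,\beta>0$, we have $\Delta_t\to0$ and*
$$\sum_{t<T}\Delta_t\le A+\frac{A^3}{\alpha^2\beta}\log T.$$

*(b) Let $r=(1,0,\dots,0)$ and $\alpha\le1$. Suppose that $K\ge2$ and $A\ge8K$, or that $K=2$ and $A=5$. If $G$ is the exact meta-gradient, equivalently that of DiCE or LVC, then $\inf_t\Delta_t>0$ for all sufficiently small $\beta$.*

The proof is in Appendix D.1. The trap arises because a larger reward saturates the policy at an earlier inner step, which shortens the later steps. The loss is small in this example: the five-armed learner stalls at a return of about $0.986$. With horizon two, a trap can cost almost the whole return.

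**Theorem 4.8 (Deep traps).** *For every $K\ge2$, $\alpha>0$ and $\varepsilon\in(0,1)$, there are $\lambda_0>0$ and an acyclic MDP of depth two, with two actions, rewards in $[0,1]$ and $V_r^*=1$, such that the following hold for (3) with uniform $\pi^0$ and $\nu$.*

*(a) For $0\le\lambda\le\lambda_0$, $J^K$ has a local maximum with $V_r(\theta^K)\le\varepsilon$. From a nonempty open set of starting points, the flow $\dot\phi=\nabla J^K(\phi)$ has $V_r(\theta^K)\le\varepsilon$ at all times.*

*(b) For $0<\lambda\le\lambda_0$ and every starting point, the flow $\dot\phi=G_{\rm AD}(\phi)$ has $V_r(\theta^K)\ge1-\varepsilon$ at all sufficiently large times.*

The proof is in Appendix D.2.

### 4.3 The Complexity of Finding a Zero

Define the problem **Teach** as follows. The input is an acyclic MDP satisfying Assumption 4.1 with $r=0$, positive policies $\pi^0$ and $\nu$, and $\alpha,\varepsilon>0$. These data are rational and written in binary, and $K$ is written in unary. The task is to find a rational $\phi$ with $\|\pi^K-\nu\|_\infty\le\varepsilon$. A solution exists by Theorem 4.4(b).

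**Theorem 4.9 (PPAD-completeness).** *Teach is PPAD-complete. It is PPAD-hard for $K=2$, depth three, two actions, uniform $\pi^0$ and an absolute constant $\varepsilon$. Finding $\phi$ with $\|G_{\rm AD}(\phi)\|_1\le\varepsilon$, for (3) with $r=0$, $\lambda=1$ and $\varepsilon$ part of the input, is also PPAD-complete.*

The proof is in Appendix E. For $K=1$, Teach amounts to a linear system. Hardness therefore begins at the same $K$ as the Hessian bias.

### 4.4 Consequences for Bias Correction

**Correlation.** Correlation with the exact meta-gradient can rank methods in the wrong order. In Theorem 4.7(b) there is an interval of intrinsic rewards on which the cosine between $G_{\rm AD}$ and $\nabla J^K$ is $-1$. This disagreement carries AD past the trap.

**Sampled inner loops.** Lemma 4.3 allows arbitrary intermediate policies. Theorem 4.4(a) therefore also holds for the conditional mean of the independent-batch AD estimator of [8], given the sampled inner iterates, with the sampled $\hat\theta^K$ on the right.

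**Other corrections.** Exact ascent has a potential function but has traps, whereas AD has no spurious zeros. An efficiently computable update that increased an efficiently computable potential until it solved Teach, using polynomially many bits, would put Teach in the local search class PLS. By Theorem 4.9, no such update exists unless PPAD $\subseteq$ PLS.

## 5 Conclusion

For tabular intrinsic rewards on finite-horizon MDPs, the multi-step Hessian bias replaces a derivative that can degenerate by a secant that cannot. The biased meta-gradient consequently certifies near-optimality, while correcting it can introduce traps with almost no return. The intrinsic rewards it seeks always exist, but computing them is PPAD-complete. It remains open which MDPs beyond bandits allow AD to find them efficiently.

# Supplementary Material

Appendix A states the limitations. Appendix B derives the AD formula, and Appendices C, D and E prove the results of Sections 4.1, 4.2 and 4.3.

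## A Limitations

The results are theoretical. They concern one task, tabular policies, an unconstrained intrinsic reward and an unbiased value baseline. For $K\ge3$ our constant $C$ is exponential in $H$.

Theorem 4.4 does not assert convergence. In particular, for $\lambda=0$ both sides of its inequality may tend to zero as $\|\phi\|\to\infty$.

The traps use the meta-learner's freedom to scale up the reward, and hence the inner steps. Those of Theorem 4.7 are reached from $\phi=0$. We do not claim this for Theorem 4.8.

## B Proof of Proposition 3.1

For a tabular softmax policy, $\nabla^2_\theta\log\pi_\theta(a|s)$ is $-F(\pi_s)$ in the block of $s$ and zero elsewhere. It does not depend on $a$. Since $\mathbb E[R_t-b(s_t)\mid s_t]=0$, the AD Hessian $\sum_t\nabla^2\log\pi_\theta(a_t|s_t)(R_t-b(s_t))$ has mean zero.

The trajectory law at a fixed $\theta$ does not depend on $\phi$, so the mixed derivative has the correct mean $M(\pi^k)$. Setting $B^k=0$ in (4) gives the first identity. Summing the updates (1) and using (2) gives the second. ∎

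## C Proofs for Section 4.1

### C.1 Lemma 4.3, Theorem 4.4 and Corollary 4.5

**Proof of Lemma 4.3.** We construct $\psi=Rv$. Linearity in $v$ and continuity in the policies are visible from the formulas. For the bounds, let $\|v\|_2\le1$.

*Case (i).* Put $L_s=\sum_kd^k(s)F(\pi^k_s)$, which maps $\mathbf 1^\perp$ to itself. For $x\perp\mathbf 1$,
$$x^\top F(p)x=\sum_ap_a(x_a-p\cdot x)^2\ge p_{\min}\|x\|_2^2.$$
The term $k=0$ thus gives $L_s\succeq\kappa I$ on $\mathbf 1^\perp$.

The vector $e_s^k(a)=\sum_{s'}P(s'|s,a)V_\psi^{\pi^k}(s')$ depends only on rewards at levels above $h(s)$. Working backwards from level $H$, define
$$\psi_s=L_s^{-1}\Big(v_s-\sum_kd^k(s)F(\pi_s^k)e_s^k\Big)\in\mathbf 1^\perp.\tag{6}$$
Then $\bar M\psi=v$ by (2).

Let $b_h$ be the maximum of $|V_\psi^{\pi^k}(s)|$ over all $k$ and all states of level at least $h$, with $b_{H+1}=0$. We have $d^k(s)\le1$ and $\|F(p)e\|_2\le\sum_ap_a|e_a-p\cdot e|\le\|e\|_\infty$. Hence, at level $h$,
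$$\|\psi_s\|_2\le\frac{1+Kb_{h+1}}{\kappa},\qquad b_h\le b_{h+1}+\frac{1+Kb_{h+1}}{\kappa}.$$
So $1+Kb_h\le(1+K/\kappa)(1+Kb_{h+1})$, which yields $\|\psi\|_\infty\le C$.

*Case (ii).* Products and quotients below are entrywise in $(s,a)$. Put $\omega=d^0d^1/(d^0+d^1)$, and let $U$ be the value function of the policy $\tilde\pi(a|s)\propto\omega(s,a)$ for the reward $v/d^0$. Then $\|U\|_\infty\le H/\kappa$. Define
$$e(s,a)=\sum_{s'}P(s'|s,a)U(s')-U(s),\qquad \psi=\frac{v-d^1e}{d^0+d^1}.$$
Direct substitution gives
$$d^0\psi+d^1(\psi+e)=v,\qquad d^1(\psi+e)=\omega\,(v/d^0+e).$$
The last expression sums to zero over $a$, by the Bellman equation for $\tilde\pi$. Thus $U$ solves the Bellman equation for $\pi^1$ and $\psi$, and $M(\pi^1)\psi=d^1(\psi+e)$.

Since $v\in\mathcal Z$, we also get $\sum_ad^0\psi=0$. Thus $V_\psi^{\pi^0}=0$ and $M(\pi^0)\psi=d^0\psi$. Therefore $\bar M\psi=v$, and $\|\psi\|_\infty\le1/\kappa+2H/\kappa\le C$. ∎

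**Proof of Theorem 4.4.** For (a),
$$\|g\|_2^2=\langle g,\bar MRg\rangle\le\|\bar M^\top g\|_1\|Rg\|_\infty\le\frac C\alpha\|G_{\rm AD}\|_1\|g\|_2.$$

For (b), let $\nu$ be the desired policy, and let $v$ be the orthogonal projection of $\log\nu-\log\pi^0$ onto $\mathcal Z$. Define
$$\Psi(\psi)=\alpha^{-1}Rv,\tag{7}$$
where $R$ is built from the inner iterates generated by $\psi$. The map $\Psi$ is continuous and takes values in the cube of radius $C\|v\|_2/\alpha$. Brouwer's theorem gives a fixed point. There, (5) yields $\theta^K=\theta^0+v$, so $\pi^K=\nu$. ∎

**Proof of Corollary 4.5.** For $\lambda>0$, (3) attains its maximum at a positive policy. Theorem 4.4(b) reaches that policy, and there $g=0$. In general,
$$g(s,a)=d^K(s,a)\,\mathrm{Adv}(s,a)+\lambda\big(\nu(a|s)-\pi^K(a|s)\big),$$
where $\mathrm{Adv}$ is the advantage of $\pi^K$ for $r$. The claim for $r=0$ now follows from Theorem 4.4(a).

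For the last claim we follow the log-barrier argument of [1]. The hypothesis gives $\|g\|_\infty\le\lambda\nu_{\min}$. Hence $d^K(s,a)\mathrm{Adv}(s,a)\le\lambda\pi^K(a|s)$, and so $\mathrm{Adv}\le\lambda/\mu_{\min}$. The performance difference identity $V_r^*-V_r(\theta^K)=\sum_{s,a}d^{\pi^*}(s,a)\mathrm{Adv}(s,a)$ [12] finishes the proof. ∎

### C.2 Proof of Proposition 4.6

The *core* states are pairs $(i,b)$, with a phase $i\in\mathbb Z_3$ and bits $b\in\{\pm1\}^{\mathbb Z_3}$. The initial distribution is uniform on the core. With probability $0.8$, action $a\in\{\pm1\}$ overwrites $b_i$ by $a$ and advances the phase. Otherwise it leads to a leaf belonging to that state-action pair, where one more action ends the episode.

**A singular triple.** Let $\psi'(s,a)=a$ on the core and $\psi'=0$ on the leaves. For $k=0,1,2$, let $\bar\pi^k$ play $+1$ in phase $k$ and $-b_k$ in the other phases. Under $\bar\pi^k$ and $\psi'$, the half-gap $(Q(s,+)-Q(s,-))/2$ is $1-0.8-0.8^2=-0.44$ in phase $k$, and $1$ in the other phases.

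Let $\pi^k$ deviate from $\bar\pi^k$ with probability $\eta w_s$ at states $s$ of phase $k$, and with probability $\eta$ at other core states. For $s$ of phase $i$, the quantity $(\bar M\psi')(s,+)/(2\eta)$ extends smoothly to $\eta=0$, where it equals
$$-0.44\,d^{\bar\pi^i}(s)\,w_s+\sum_{k\ne i}d^{\bar\pi^k}(s).$$
All these occupancies are positive. By the implicit function theorem, for small $\eta>0$ there are $w_s>0$ with $\bar M\psi'=0$. This holds whatever the leaf policies are.

The rewards $U(s)-\sum_{s'}P(s'|s,a)U(s')$ form a space of dimension $|\mathcal S|$ that every $M(\pi)$ annihilates. The reward $\psi'$ lies outside it, since $M(\pi^0)\psi'\neq0$. Hence $\operatorname{rank}\bar M<\dim\mathcal Z$, and some nonzero $v\in\mathcal Z$ has $\bar M^\top v=0$.

**Realising the triple.** Start the leaves at the uniform policy and give leaf $\ell$ the rewards $\pm c_\ell$. Its value is $0$ initially, and after one step it is any nonnegative number we choose through $c_\ell$.

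Every $M(\pi)$ maps onto $\mathcal Z$, because $M(\pi)(u/d^\pi)=u$ for $u\in\mathcal Z$. So we can choose the core rewards to make the first step produce $\pi^1$. In the second step the core sees these rewards plus an arbitrary nonnegative table supplied by the leaves. Adding a constant to all core rewards changes no advantage, so nonnegativity is no restriction. Hence the second step can be made to produce $\pi^2$.

Finally take $r=0$, $\lambda=1$ and $\nu=\pi^3+\delta v$ with $\delta>0$ small. Then $g=\delta v\ne0$ and $G_{\rm AD}=0$. ∎

## D Proofs for Section 4.2

### D.1 Proof of Theorem 4.7

**(a)** Let arm 1 be optimal. Write $[v]_a=v_1-v_a$, and let $\mathcal C=\{v:[v]_a\ge0\text{ for all }a\}$. We extend to both loops the observation of [13] that the best arm stays the most likely one. If $\theta,v\in\mathcal C$ and $p=\pi_\theta$, then
$$[F(p)v]_a=(p_1-p_a)(v_1-p\cdot v)+p_a[v]_a\ge p_a[v]_a\ge0.$$
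Here $M=F$. If $\psi\in\mathcal C$, this inequality shows that every $\theta^k$ lies in $\mathcal C$, and that
$$[\theta^K]_a\ge\frac\alpha A[\psi]_a,\qquad [g]_a\ge\pi^K(a)[r]_a,\qquad [G_{\rm AD}]_a\ge\frac\alpha A[g]_a.$$
Since $\psi_0=r\in\mathcal C$, every $\psi_t$ lies in $\mathcal C$.

Fix $a$. Put $\delta_t=\pi^K_t(a)[r]_a\in[0,1]$, $\Gamma_t=\sum_{t'<t}\delta_{t'}$ and $c=\alpha^2\beta/A^2$. The three inequalities give $[\theta_t^K]_a\ge c\Gamma_t$, so $\delta_t\le e^{-c\Gamma_t}$. By convexity,
$$e^{c\Gamma_{t+1}}-e^{c\Gamma_t}\le e^{c\Gamma_t}\delta_t(e^c-1)\le e^c-1.$$
Thus $e^{c\Gamma_T}\le Te^c$, that is, $\Gamma_T\le1+c^{-1}\log T$. Summing over $a$ gives the regret bound. Moreover $\delta_t\to0$: this follows from summability if $\Gamma_t$ is bounded, and from $\delta_t\le e^{-c\Gamma_t}$ otherwise.

**(b)** By symmetry, arms $2,\dots,A$ always have equal rewards. Put $c=\frac{\alpha A}{A-1}(\psi_1-\psi_2)$ and $L=\log(A-1)$, and let $\sigma$ be the logistic function. The log-odds $y^k$ of arm 1 satisfy
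$$y^0=-L,\qquad y^{k+1}=y^k+c\,\sigma'(y^k).$$
With $f(c)=\sigma(y^K)$, exact ascent is $c\mapsto c+\beta'f'(c)$, where $\beta'$ is a fixed positive multiple of $\beta$. It starts in $(0,2]$, and $f'(0)>0$.

We claim that $f'(\bar c)<0$ for some $\bar c>2$. If $A\ge8K$, let $c_*=L/\sigma'(L)>AL$. At $c=c_*$ we have $y^1=0$, so $y^K\ge c_*/4>2KL$. At $c=2c_*$ we have $y^1=L$, and each later step adds at most $2L$, so $y^K<2KL$. The mean value theorem gives $\bar c$.

If $A=5$ and $K=2$, take $\bar c=\frac{25}4\log36$. Then $\sigma(y^1)=0.9$, and $dy^2/dc=0.25-0.072\log36<0$.

For small $\beta$, the update map is increasing on $[0,\bar c]$ and sends both endpoints into this interval. The iterates therefore stay in $[0,\bar c]$, where $\max f<1$. ∎

### D.2 Proof of Theorem 4.8

For two actions $\pm$, write
$$z_s=\tfrac12\big(\theta(s,+)-\theta(s,-)\big),\qquad q_s=\tfrac12\big(Q_\psi(s,+)-Q_\psi(s,-)\big),\qquad S=\operatorname{sech}^2.$$
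Then $\pi(\pm|s)=(1\pm\tanh z_s)/2$, and (2) becomes
$$z_s^{k+1}=z_s^k+\tfrac\alpha2\,d^k(s)\,S(z_s^k)\,q_s^k.\tag{8}$$
We use the bounds $e^{-2|z|}\le S(z)\le4e^{-2|z|}$ throughout.

**The MDP.** Let $\delta=\varepsilon/2$, and let $m$ be large in terms of $K$ and $\varepsilon$. Episodes start at a root $o$. Action $+$ pays $1$ and ends the episode. Action $-$ pays $0$ and leads to one of $m$ leaves, chosen uniformly. At a leaf, $+$ pays $\delta$ and $-$ pays $0$.

Let $x^k$ and $y_j^k$ be the values of $z^k$ at the root and at leaf $j$. Write $x=x^1$ and $y_j=y_j^1$. Explicitly,
$$x=\frac\alpha4\Big(\psi(o,+)-\psi(o,-)-\frac1{2m}\sum_{j,\pm}\psi(j,\pm)\Big),\qquad y_j=\frac{\alpha}{8m}\big(\psi(j,+)-\psi(j,-)\big).$$
These linear forms in $\psi$ are mutually orthogonal. With $D^k=\sum_jy_j\tanh y_j^k$, (8) reads
$$x^{k+1}=x^k+S(x^k)(x-D^k),\qquad y_j^{k+1}=y_j^k+(1-\tanh x^k)S(y_j^k)\,y_j.\tag{9}$$
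For $k\geq1$, $y_j^k$ has the sign of $y_j$, and $|y_j^k|$ is nondecreasing in $k$. Hence
$$|y_j|\le|y_j^K|\le2K|y_j|,\qquad 0=D^0\le D^1\le\cdots,\qquad x^K\le K\max(x,0).$$
The return is $V=p+(1-p)\delta\bar p\le\delta+p$, where $p=\sigma(2x^K)$ and $\bar p=\frac1m\sum_j\sigma(2y_j^K)$.

**(a)** Consider the compact set
$$\Omega=\{(x,y):-m\le x\le0,\ \sqrt m\le D^1\le m^3\}.$$
On $\Omega$ the sequence $x^k$ is nonincreasing, so $x^K\le x^2\le x-D^1e^{2x}$. Therefore
$$p\le e^{2x}\exp(-2D^1e^{2x})\le1/D^1.$$
In particular, $V\le\delta+m^{-1/2}\le\varepsilon$ on $\Omega$.

On each of the faces $x=0$, $x=-m$ and $D^1=m^3$, the same bound gives $V\le\delta+m^{-3}$. On the face $D^1=\sqrt m$, use $\tanh|y_j^K|\le2K\tanh|y_j|$, the inequality $\tanh^2y\le y\tanh y$, and Cauchy–Schwarz. They give $\bar p\le\frac12+Km^{-1/4}$, so $V\le m^{-1/2}+\delta\bar p\le\delta$.

Now take the interior point $x=-\log m$, $y_j=2\log m$. Each step after the first lowers $x^k$ by at most $4m^{-2}\cdot3m\log m$. Hence $p=(1-o(1))m^{-2}$ as $m\to\infty$. Also $\bar p\ge1-m^{-4}$, so
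$$V\ge\delta+(1-\delta)p-m^{-4}>\delta+m^{-3}.$$

Thus $J^K$ is larger at this point than anywhere on $\partial\Omega$ when $\lambda=0$. By compactness, the same holds for all small $\lambda$. The maximum over $\Omega$ is then interior, and gives a local maximum in $\phi$. The exact flow never decreases $J^K$, so if it starts near this point it cannot reach $\partial\Omega$.

**(b)** Fix $m$, let $\lambda>0$ be small, and put $Y=\log(1/\lambda)$ and $X=Y/(4K)$. The field $G_{\rm AD}$ is smooth and bounded, so its flow exists for all times.

By (5), AD differentiates the sum of the increments in (9) with all $x^k$ and $y_j^k$ frozen. By orthogonality, there are constants $c_0,c_1>0$ with
$$\dot x=c_0\,g_o\sum_{k<K}S(x^k),$$
$$\dot y_j=c_1\Big[g_j\sum_{k<K}(1-\tanh x^k)S(y_j^k)-g_o\sum_{1\le k<K}S(x^k)\tanh y_j^k\Big].$$
The first two sums are at least $1$, by their $k=0$ terms. The KL term at a state is $\log\cosh z$, so the outer derivatives are
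$$g_o=\tfrac12S(x^K)(1-\delta\bar p)-\lambda\tanh x^K,\qquad g_j=\frac{(1-p)\delta}{2m}S(y_j^K)-\lambda\tanh y_j^K.$$

*Step 1: eventually $x\ge X$.* If $|x^K|\le Y/4$, then $g_o\ge\sqrt\lambda/4-\lambda\ge\lambda/2$. If $x^K\le-Y/4$, then $g_o\ge\lambda\tanh(Y/4)\ge\lambda/2$. Now $x\le X$ implies $x^K\le Y/4$, and hence $\dot x\ge c_0\lambda/2$. So $x\ge X$ from some time on.

*Step 2: eventually $|y_j|\le Y$.* Suppose $x\ge X$ and $|y_j|\ge Y$. Then
$$\operatorname{sgn}(y_j)\,g_j\le4\lambda^2-\lambda\tanh Y\le-\lambda/2.$$
If $g_o\ge0$, the second term of $\dot y_j$ cannot increase $|y_j|$.

If $g_o<0$, then $x^K>Y/4\ge X$ and $|g_o|\le\lambda$. Since $x-D^k$ is nonincreasing, the sequence $x^k$ first rises and then falls. So $x^k\ge\min(x^1,x^K)\ge X$ for $1\le k\le K$. The second term in the bracket is then at most $\lambda KS(X)\le\lambda/4$ in absolute value.

In both cases $\frac d{dt}|y_j|\le-c_1\lambda/4$.

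*Step 3.* From some time on, $x\ge X$ and $D^k\le mY$. While $x^k\ge X-1$, an inner step lowers $x^k$ by at most $mYS(X-1)$, which is at most $1/K$ for small $\lambda$. By induction $x^K\ge X-1$. Hence $V\ge\sigma(2X-2)\ge1-\varepsilon$. ∎

## E Proof of Theorem 4.9

By (2), $\|\bar M\psi\|_\infty\le2KH\|\psi\|_\infty$. For $r=0$ and $\lambda=1$ we therefore have
$$\frac\alpha C\|\nu-\pi^K\|_2\le\|G_{\rm AD}\|_1\le2\alpha KH\|\nu-\pi^K\|_1.$$
Since $\log C$ is polynomial in the input size, the two problems reduce to each other. It suffices to treat Teach.

### E.1 Membership

We use the computational form of Brouwer's theorem [14, 4, 6]. Finding a $\delta$-approximate fixed point of a self-map of a rational cube is in PPAD if $\delta$ and a Lipschitz constant are given in binary, and the map can be evaluated to $j$ bits in time polynomial in $j$ and the input size.

Apply this to the map $\Psi$ of (7), on a cube of radius $2^{\rm poly}$. On that cube, $\Psi$ is composed of $K$ gradient steps and at most $|\mathcal S|$ linear solves (6), each with $\|L_s^{-1}\|\le1/\kappa$. Every stage is $2^{\rm poly}$-Lipschitz and can be approximated in polynomial time, so the same holds for $\Psi$.

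If $\|\Psi(\psi)-\psi\|_\infty\le\delta$, then
$$\|\theta^K-\theta^0-v\|_\infty=\alpha\|\bar M(\psi-\Psi(\psi))\|_\infty\le2\alpha KH\delta.$$
Softmax is $1$-Lipschitz in the sup norm, so $\delta=\varepsilon/(2\alpha KH)$ solves Teach.

### E.2 A Normal Form for Two Steps

We specify a two-action MDP by rational weights $|w_{ss'}|\le a_{ss'}\le\frac14$, which vanish unless $h(s)<h(s')$ and satisfy $\sum_sa_{ss'}\le\frac34$. Set
$$d^0(s)=c\,|\mathcal S|^{-h(s)},\qquad P(s'|s,\pm)=(a_{ss'}\pm w_{ss'})\frac{d^0(s')}{d^0(s)},\qquad\mu(s')=\Big(1-\sum_sa_{ss'}\Big)d^0(s'),$$
where $c$ normalises $\mu$. The kernel is substochastic. By induction on the level, $d^0$ is the occupancy of the uniform policy.

For any reward $\psi$, use the notation of (8) and put
$$u_s=z_s^1,\quad t_s=\tanh u_s,\quad \rho_s=\frac{d^1(s)}{d^0(s)},\quad U_s=\frac\alpha2d^0(s)\big(V_\psi^{\pi^1}(s)-V_\psi^{\pi^0}(s)\big),\quad D_s=\sum_{s'}w_{ss'}U_{s'}.$$
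Then $\frac\alpha2d^0(s)q_s^1=u_s+D_s$. Write $z_s$ for the final value $z_s^2$. The flow equation, the Bellman equation and (8) give
$$\begin{aligned}
\rho_{s'}&=1+\sum_s\big[\rho_s(a_{ss'}+w_{ss'}t_s)-a_{ss'}\big],\\
U_s&=\sum_{s'}a_{ss'}U_{s'}+t_s(u_s+D_s),\\
z_s&=u_s+\rho_sS(u_s)(u_s+D_s).
\end{aligned}\tag{10}$$

We call the states of level one *roots*. They have $\rho=1$. Roots interact through shared successors: one root changes how fast a successor learns, and this changes the values seen by the other. The main step is to make that interaction run in one direction only.

### E.3 One-way Wires

**Lemma E.1.** *For each sign $\varsigma=\pm1$, there is a fixed finite gadget that can be attached below two distinct roots $i,j$, with rational weights, positive rational targets and a tolerance $\varepsilon_0>0$, with the following property. Whenever $\pi^2$ is within $\varepsilon_0$ of the targets on the gadget, its contribution to $D_i$ is within $0.1$ of $0$, and its contribution to $D_j$ is within $0.1$ of $-100\,\varsigma\,t_i$.*

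*Proof.* **One link.** A link consists of a state $b$ at level two and a state $\ell$ at level three, with $a_{b\ell}=w_{b\ell}=\frac14$. Each of $i,j$ has $a$-weight $\frac14$ to each of $b,\ell$. Put $e_b=w_{ib}t_i+w_{jb}t_j$, and define $e_\ell$ likewise. With $\zeta=u_b+U_\ell/4$, (10) becomes
$$\begin{aligned}
\rho_b&=1+e_b,& \rho_\ell&=\tfrac34+e_\ell+\tfrac14(1+e_b)(1+t_b),\\
U_b&=\tfrac14U_\ell+t_b\zeta,& U_\ell&=u_\ell t_\ell,\\
z_b&=u_b+\rho_bS(u_b)\zeta,& z_\ell&=u_\ell\big(1+\rho_\ell S(u_\ell)\big).
\end{aligned}$$

If $\|e\|_\infty\le\frac12$, then $\rho_b\in[\frac12,\frac32]$ and $\rho_\ell>0$. So *every* solution has $|u_\ell|\le|z_\ell|$ and $|u_b|\le|z_b|+|z_\ell|$. At $u=e=0$ we have $\partial z/\partial u=2I$. By the implicit function theorem, there is thus a smooth function $\Phi$ such that, for $(z,e)$ near the origin, every solution satisfies $(U_b,U_\ell)=\Phi(z,e)$.

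**Its linear response.** Fix a small $\eta>0$. Consider the solution with $e=0$, $u_\ell=\eta$ and $u_b=-U_\ell/4$, and let $z^*$ be its value of $z$. Here $\zeta=0$ and $t_b\ne0$. Differentiate in $e$ with $z$ fixed, writing $S_b=S(u_b)$.

The equation for $z_b$ gives $du_b=-S_b\,d\zeta$. Hence
$$d\zeta=\frac{dU_\ell}{4(1+S_b)},\qquad dU_b=\frac14\Big(1+\frac{t_b}{1+S_b}\Big)dU_\ell.$$
In particular, $du_b=O(\eta)\,du_\ell$. The equation for $z_\ell$ then gives
$$(2+O(\eta))\,du_\ell=-\eta S(\eta)\Big(\frac{1+t_b}4\,de_b+de_\ell\Big).$$
Since $dU_\ell/du_\ell>0$, the matrix $\Lambda=\partial_e\Phi(z^*,0)$ is a nonzero multiple of $\mathbf p\mathbf q^\top$, where
$$\mathbf p=\Big(\frac14+\frac{t_b}{4(1+S_b)},\ 1\Big),\qquad\mathbf q=\Big(\frac14+\frac{t_b}4,\ 1\Big).$$

These vectors are linearly independent, because $t_b\ne0$ and $S_b>0$. Take nonzero $v\perp\mathbf p$ and $v'\perp\mathbf q$. Then $v^\top\Lambda=0$, $\Lambda v'=0$ and $v'^\top\Lambda v\ne0$. Scale $v'$ so that $2v'^\top\Lambda v=-100\varsigma$.

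Replace $v,v'$ by sufficiently close rational vectors, and put $\xi=vt_i+v't_j$. For all $t_i,t_j\in[-1,1]$ we then have
$$|2v^\top\Lambda\xi|\le0.05,\qquad|2v'^\top\Lambda\xi+100\varsigma t_i|\le0.05.\tag{11}$$

**Many weak links.** Use $n^2$ links with $(w_{ib},w_{i\ell})=v/n$ and $(w_{jb},w_{j\ell})=v'/n$, and another $n^2$ with these weights negated. For large $n$ the weights are admissible, and $e=\pm\xi/n$ lies in the domain of $\Phi$. If every link has $\|z-z^*\|\le\varepsilon'$, then
$$\Phi(z,\pm\xi/n)=\Phi(z^*,0)\pm\Lambda\xi/n+O(n^{-2}+\varepsilon').$$
The constant terms cancel between the two groups. The total contributions to $D_i$ and $D_j$ are therefore $2v^\top\Lambda\xi$ and $2v'^\top\Lambda\xi$, each up to $O(n^{-1}+n\varepsilon')$.

Choose $n$, and then $\varepsilon'$, to make this error at most $0.05$. Finally choose rational targets near the policy given by $z^*$, and $\varepsilon_0$ small enough to force $\|z-z^*\|\le\varepsilon'$. Together with (11), this proves the lemma. ∎

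### E.4 The Reduction

An instance of Pure-Circuit has variables with values in $\{0,1,\bot\}$, each of which is the output of exactly one gate. There are two gate types.

- A NOR gate has two inputs. Its output must be $1$ if both are $0$, and must be $0$ if either is $1$.
- A PURIFY gate has one input and two outputs. At least one output must lie in $\{0,1\}$. If the input lies in $\{0,1\}$, both outputs must equal it.

Finding a satisfying assignment is PPAD-complete [5].

We join roots by the wires of Lemma E.1, with at most ten wires meeting any root. Let $I_j$ be the sum of $\varsigma t_i$ over the wires entering root $j$. In any solution of Teach with small enough $\varepsilon$, we have $|D_j+100I_j|\le1$.

An *ordinary* root has the uniform target, so $|z_j|\le1$. We claim that
$$I_j\ge0.8\Rightarrow t_j\ge0.9,\qquad I_j\le-0.8\Rightarrow t_j\le-0.9.\tag{12}$$
Suppose $I_j\ge0.8$, so that $D_j\le-79$. If $u_j<-2$, then (10) gives $z_j<-2$. If $|u_j|\le2$, it gives $z_j\le2-77S(2)<-1$. Hence $u_j>2$ and $t_j>0.9$. The other implication is symmetric.

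A *constant* root has no entering wires, and has a fixed rational target that forces $z_j\ge4$. Since $|uS(u)|\le1$ and $|D_j|\le1$, it has $u_j\ge2$, and so $t_j\in[0.9,1]$.

Create an ordinary root for each variable. Decode it as $1$ if $t\ge0.9$, as $0$ if $t\le-0.9$, and as $\bot$ otherwise. Follow it by a path of ordinary roots joined by positive wires, with one copy for each gate that reads the variable. By (12), the values $0$ and $1$ propagate to every copy.

Give each gate its own constant root, with value $t_*$, and wire its outputs as follows.

- **NOR**, reading copies $t$ and $t'$. The output has $I=-t-t'-t_*$. If both inputs are $0$, then $I\ge0.8$. If either is $1$, then $I\le-0.8$.
- **PURIFY**, reading a copy $t$. The outputs have $I=2t+t_*$ and $I=2t-t_*$, using parallel wires. If $|t|\ge0.9$, both have the sign of $t$ and magnitude at least $0.8$. For arbitrary $t$, the first is at least $0.9$ if $t\ge0$, and the second is at most $-0.9$ if $t\le0$.

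By (12), the decoded assignment satisfies every gate. At most six wires meet any root.

The MDP has depth three and is constructed in polynomial time. All targets come from a fixed finite set of positive distributions, so one absolute constant $\varepsilon$ meets every tolerance above. Hence Teach is PPAD-hard. ∎
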